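# Necessary and Sufficient Conditions for a Mismatched Backprojector to Act as a Modified Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**—Iterative reconstruction methods often replace the adjoint of the forward model by a cheaper or smoother backprojector. Reid, Drummy, Bouman and Buzzard showed that in Multi-Agent Consensus Equilibrium (MACE) this has the same effect as modifying the prior. Their theorem requires a block-averaging sensor, a strongly monotone prior, and a sufficiently small mismatch.

We determine exactly when the equivalence holds. For general linear forward models, and for every class of Lipschitz denoisers described by quadratic inequalities, we give a necessary and sufficient condition on the backprojector. We also decide when the modified prior can satisfy a prescribed quadratic inequality, which gives its optimal Lipschitz constant and the exact range in which it is firmly nonexpansive.

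Bicubic backprojection at 4x and 8x lies outside the range of the earlier proof. We show that on a periodic grid it is equivalent to a change of prior for every nonexpansive denoiser, interpolation factor and noise level.

**Index Terms**—Adjoint Mismatch, MACE, Plug-and-Play, Relaxed Adjoint Projection, Super Resolution

## I. Introduction

Plug-and-Play (PnP) methods [2] reconstruct an image by balancing a sensor model against a denoiser. The sensor update returns a measurement residual to image space through the adjoint $A^T$ of the forward model. In practice another matrix $B$ is often used. In super-resolution, for example, $A^T$ replicates pixels and leaves block artifacts, which bicubic interpolation reduces [1].

This raises the question of what problem is then being solved. Reid et al. [1], who call the substitution Relaxed Adjoint Projection (RAP), showed that a small mismatch can be moved from the sensor update into the denoiser. Their argument is perturbative. It does not say how large the mismatch may be, or whether the denoiser must come from a monotone operator.

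In this paper we replace their theorem by a characterization. Our contributions are:

- A necessary and sufficient condition for every denoiser in a given class to have an equivalent prior (Theorem 1). It assumes neither monotonicity nor a small mismatch.
- A necessary and sufficient condition for the equivalent prior to have prescribed regularity (Theorem 2), with explicit thresholds for standard classes (Corollary 1).
- A proof of the equivalence for bicubic backprojection (Theorem 3).
- Counterexamples to three further strengthenings (Proposition 1).

## II. Related Work & Problem Formulation

Most work on adjoint mismatch concerns convergence and the error in the limit. Such results are known for the proximal gradient method [4], unmatched preconditioning [5], and primal-dual Douglas–Rachford splitting [6]. Pesquet and Roldán [7] recently extended this theory to semimonotone operators. The question here is different: we ask for a data-independent prior that reproduces the mismatched solutions exactly. The closest result we know is [1, Theorem 2], recalled in Section II-B.

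Our tools come from operator theory and control. The denoiser classes below are among those described by the scaled relative graphs of Ryu, Hannah and Yin [8]. Pates [9] connected these graphs to Brickman's convexity theorem [10], and we use that convexity in an S-procedure argument [11]. The idea of moving a matrix from the data term to the prior is from [1]. The new step is to choose this matrix on the null space of $A$, where the backprojector leaves it undetermined, and to prove that no nonlinear construction does better.

### A. Forward Model and RAP Update

Let $A\in\mathbb R^{M\times N}$, $y\in\mathbb R^M$, $\sigma>0$ and $\Sigma=(\sigma^{-2}I+AA^T)^{-1}$. The proximal map of $\frac{\sigma^2}{2}\|y-Ax\|^2$ and its RAP version are

$$F(v)=v+A^T\Sigma(y-Av),\qquad \tilde F(v)=v+B\Sigma(y-Av). \tag{1}$$

In [1], $A$ sums over $L\times L$ blocks, so $AA^T=L^2I$ and $\Sigma$ is a scalar. The updates there are also clipped at zero, but the proofs use the affine maps (1), as we do. We return to clipping in Section III-C.

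Throughout, we assume that $\operatorname{rank}A\ge3$, that $B\neq0$, and that $\tilde F$ is one-to-one. The last assumption says that

$$J=I+\sigma^2A(A^T-B)=\sigma^2(I-AB\Sigma)\Sigma^{-1}$$

is invertible. Set $\tilde B=BJ^{-1}$ and $U=\operatorname{range}A^T$. When $\ker A^T\subseteq\ker B$, Lemma 1 shows that

$$T(A^Tr)=\tilde Br \tag{2}$$

defines a linear map $T:U\to\mathbb R^N$. Without mismatch, $T$ is the identity on $U$.

### B. MACE Formulation

Fix a weight $\mu\in(0,1)$. A *MACE solution* [3] for agents $(F_1,F_2)$ is a vector $x$ for which there are $v_1,v_2$ with

$$F_1(v_1)=F_2(v_2)=\mu v_1+(1-\mu)v_2=x. \tag{3}$$

We call a map $H':\mathbb R^N\to\mathbb R^N$ an *equivalent prior* for a denoiser $H$ if $(F,H')$ and $(\tilde F,H)$ have the same MACE solutions for every $y$. By Lemma 1, this notion does not depend on $\mu$.

In these terms, [1, Theorem 2] reads as follows. Let $A$ be block summation, $\sigma^2L^2<1$ and $\mu=1/2$. Let $H=(I+\phi)^{-1}$ with $\phi$ Lipschitz and strongly monotone. Then there are $\alpha,C>0$ such that, if $B=R_0A^T$ with $\|R_0-I\|\le\alpha$, then $H$ has an equivalent prior $H\circ\Phi$ with $\operatorname{Lip}(\Phi-I)\le C\|R_0-I\|$.

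### C. Denoiser Classes

Consider any family of inequalities of the form

$$c_1\|v\|^2+c_2\langle v,x\rangle+c_3\|x\|^2\ge0 .$$

A pair $(v,x)$ is *admissible* if it satisfies all of them. Let $\mathcal H$ be the set of maps $H:\mathbb R^N\to\mathbb R^N$ whose increments $(v-v',H(v)-H(v'))$ are all admissible. We call $\mathcal H$ a *quadratic class* if:

- (Q1) there is $\ell_0$ such that $\|x\|\le\ell_0\|v\|$ for every admissible pair;
- (Q2) $\mathcal H$ contains $hI$ for at least two real numbers $h$.

Our main examples, with $\ell>0$ and $0<m<k$, are the following.

| Class | Admissible pairs $(v,x)$ | Members |
|---|---|---|
| $\mathcal L_\ell$ | $\lVert x\rVert\le\ell\lVert v\rVert$ | $\ell$-Lipschitz maps |
| $\mathcal C_\ell$ | $\lVert x\rVert^2\le\ell\langle v,x\rangle$ | cocoercive maps |
| $\mathcal S_{m,k}$ | $\langle v-x,x\rangle\ge m\lVert x\rVert^2$ and $\lVert v-x\rVert\le k\lVert x\rVert$ | the denoisers of [1], with $\phi$ $m$-strongly monotone and $k$-Lipschitz |

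The class $\mathcal C_1$ consists of the firmly nonexpansive maps, which include all proximal maps of closed proper convex functions. Averaged denoisers and denoisers with a Lipschitz residual also form quadratic classes.

## III. RAP and Equivalent Priors

We first decide when an equivalent prior exists, and then how regular it can be. Both answers use the map

$$\Phi_R=\big(I+(R-I)H\big)^{-1}\circ R, \tag{4}$$

where $R$ is an $N\times N$ matrix that extends $T$. For $H=(I+\phi)^{-1}$, the composition $H\circ\Phi_R$ is the warped resolvent $(R+\phi)^{-1}R$ of [12], and it has the same form as the prior in [1]. All proofs are in the appendix.

### A. Existence of an Equivalent Prior

**Theorem 1.** *For a quadratic class $\mathcal H$, the following are equivalent.*

1. *Every linear $H\in\mathcal H$ has an equivalent prior, which need not be continuous.*
2. *$\ker A^T\subseteq\ker B$, and $(u-Tu,\,u)$ is not admissible for any nonzero $u\in U$.*
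3. *There is a matrix $R$ with $RA^T=\tilde B$ such that, for every $H\in\mathcal H$, the map $\Phi_R$ is well defined and Lipschitz and $H\circ\Phi_R$ is an equivalent prior for $H$.*

Thus either one matrix serves the whole class, or the class contains a linear denoiser whose RAP solutions no prior can reproduce. The kernel condition says that $B=R_0A^T$ for some $R_0$, so this assumption of [1] is necessary.

### B. Regularity of the Equivalent Prior

Convergence theory places conditions on the prior, such as firm nonexpansiveness. We therefore ask when the equivalent prior can be chosen in a second class $\mathcal H'$.

Call $(A,B)$ *shift invariant* if $AA^T$, $AB$ and $B^TB$ are circular convolutions on the measurement grid, $AA^T$ is invertible, and $B\mathbf 1=A^T\mathbf 1$. This holds for block summation with any periodic interpolation filter that reproduces constants.

**Theorem 2.** *Let $\mathcal H$ and $\mathcal H'$ be quadratic classes. Assume that (a) $\mathcal H'$ is defined by one inequality, or (b) $(A,B)$ is shift invariant. Then the following are equivalent.*

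1. *Every linear $H\in\mathcal H$ has an equivalent prior in $\mathcal H'$.*
2. *$\ker A^T\subseteq\ker B$, and for all $x\in\mathbb R^N$ and $u\in U$,*
$$(x+Tu,\,x)\text{ admissible for }\mathcal H\ \Longrightarrow\ (x+u,\,x)\text{ admissible for }\mathcal H'. \tag{5}$$
3. *There is a matrix $R$ as in Theorem 1 with $H\circ\Phi_R\in\mathcal H'$ for every $H\in\mathcal H$.*

*In case (b), one explicit matrix $R$ works for all pairs of classes that satisfy (5).*

Taking $\mathcal H'=\mathcal L_\ell$ shows that (4) attains the smallest worst-case Lipschitz constant among all equivalent priors, including those designed separately for each denoiser.

### C. Limits of the Equivalence

**Proposition 1.**

*(a) Let $A$ be block summation, let $B$ have a negative entry, and let $H=I/2$. If $F$ and $\tilde F$ are clipped at zero, then $H$ has no equivalent prior.*

*(b) Suppose $\tilde B$ is not a scalar multiple of $A^T$. For almost every symmetric positive definite $Z$, the Gaussian denoiser $H=(I+Z^{-1})^{-1}$ gives a unique RAP solution $x(y)$, and there is no proper function $g:\mathbb R^N\to\mathbb R\cup\{\infty\}$ such that $x(y)$ minimizes $\frac12\|y-Ax\|^2+g(x)$ for all $y$.*

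*(c) Theorem 2 is false if both of its hypotheses (a) and (b) are dropped.*

By part (a), the theorem in [1] must be read without clipping, as in its proof. Clipping does not change the set of strictly positive solutions, so for those the equivalence survives. Part (b) shows that the equivalent prior generally does not come from a regularizer, even when the original prior does.

## IV. Results for Specific Priors and Backprojectors

### A. Exact Thresholds

Assume $\ker A^T\subseteq\ker B$. With $u$ ranging over unit vectors of $U$, define

$$\varepsilon=\max\|Tu-u\|,\qquad \kappa=\min\langle u,Tu\rangle,\qquad \theta=\sup_{Tu\ne0}\angle(u,Tu).$$

**Corollary 1.**

*(a) Every $H\in\mathcal L_\ell$ has an equivalent prior if and only if $\ell\varepsilon<1$. In that case $R$ can be chosen with $\|R-I\|=\varepsilon$ and*
$$\operatorname{Lip}(\Phi_R-I)\le\frac{(1+\ell)\varepsilon}{1-\ell\varepsilon}.$$

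*(b) Every $H\in\mathcal C_\ell$ has an equivalent prior if and only if $\ell(1-\kappa)<1$. For $\ell=1$ and $A$ of full row rank, this condition is $\|I-2AB\Sigma\|<1$.*

*(c) Let $\kappa>0$. Every firmly nonexpansive $H$ has an $\ell$-Lipschitz equivalent prior if and only if $\ell\ge1/\cos\theta$.*

*(d) Every $H\in\mathcal S_{m,k}$ has a firmly nonexpansive equivalent prior if and only if $\theta\le\arcsin(m/k)$.*

Part (a) contains the theorem of [1]. In that setting, put $\delta=\|R_0-I\|<1$. Then $\|J-I\|\le\delta$, and the identity

$$\tilde B-A^T=(I+\sigma^2A^TA)(B-A^T)J^{-1}$$

gives $\varepsilon\le2\delta/(1-\delta)$. So the absolute constants $\alpha=1/4$ and $C=16$ work for every nonexpansive denoiser. The proof in [1] also yields a firmly nonexpansive prior for small mismatch, and part (d) gives the exact range of that conclusion.

The mismatch need not be small. If $A$ has full row rank and $AB=AA^T$, then $J=I$ and $\kappa=1$, so part (b) applies for every $\ell$, however large $B-A^T$ is. In super-resolution these are the interpolants that preserve block means. The denoisers covered include the minimum mean square error denoiser of every bounded image distribution in white Gaussian noise. Indeed, its Jacobian is the posterior covariance divided by the noise variance, so it lies between $0$ and some $\ell I$, and integration along segments puts the denoiser in $\mathcal C_\ell$.

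### B. Bicubic Backprojection

Let $A$ be $L\times L$ block summation on a periodic grid. Let $B$ be separable cubic convolution with Keys' kernel [13] and its standard parameter $-1/2$. Each low-resolution sample is placed at the center of its block.

**Theorem 3.** *For every $L\ge2$ and $\sigma>0$, the matrix $J$ is invertible and*

$$\varepsilon^2\le1-\frac1{9(1+\sigma^2L^2)}.$$

*Hence every nonexpansive denoiser has a Lipschitz equivalent prior. If $L\in\{4,8\}$ and the low-resolution grid has even side lengths, then $\varepsilon>1/2$.*

The proof in [1, Lemma 4] requires an extension $\tilde R$ of $T$ with $\|\tilde R-I\|<1/2$. By the last statement, none exists for this backprojector at 4x or 8x.

The bound on $\varepsilon$ does not depend on the image size. The modified prior can also be evaluated using only the original denoiser, since $\Phi_R(w)$ is the fixed point of the contraction $v\mapsto Rw-(R-I)H(v)$.

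## V. Conclusion

We characterized when a mismatched backprojector can be traded for a modified prior over a quadratic class of denoisers, and how regular that prior can be. The result covers bicubic super-resolution with every nonexpansive denoiser.

The conditions are exact for a class, so an individual denoiser may still have an equivalent prior when they fail. Applying them to a trained network requires a bound that places the network in a class. They concern equilibria, and do not assert that the iteration run with $\tilde F$ converges.

## Appendix

Lemmas 1–3 reduce the problem to the choice of $R$, and Lemmas 4–7 construct $R$. We then prove Theorem 2, deduce Theorem 1, and prove the remaining statements.

Write $\Gamma(z_1,\dots,z_d)$ for the Gram matrix of $z_1,\dots,z_d\in\mathbb R^N$. Two tuples with the same Gram matrix differ by an orthogonal map. A *form* is a linear function of the Gram matrix. For a quadratic class, let $\mathcal K$ be the closed convex cone of positive semidefinite $2\times2$ matrices that satisfy the defining inequalities. Thus $(v,x)$ is admissible exactly when $\Gamma(v,x)\in\mathcal K$.

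We use the following classical result.

**Proposition 2** (Brickman [10]). *If $f_1,f_2$ are quadratic forms on a real Euclidean space of dimension at least 3, then the image of the unit sphere under $(f_1,f_2)$ is convex.*

**Lemma 1.** *A map $H'$ is an equivalent prior for $H$ if and only if, for all $x\in\mathbb R^N$ and $r\in\mathbb R^M$,*

$$H'(x+A^Tr)=x\iff H(x+\tilde Br)=x. \tag{6}$$

*Also, $\ker A^T\subseteq\ker B$ if and only if $\ker A^T\subseteq\ker\tilde B$.*

*Proof.* Let $x=\tilde F(v)$ and $z=\Sigma(y-Av)$. Then $x=v+Bz$ and $y-Ax=(\Sigma^{-1}-AB)z=\sigma^{-2}Jz$. So the affine bijection $\tilde F$ has inverse $x\mapsto x-\sigma^2\tilde B(y-Ax)$. By (3), $x$ is a solution for $(\tilde F,H)$ exactly when

$$H\big(x+s\tilde B(y-Ax)\big)=x,\qquad s=\frac{\sigma^2\mu}{1-\mu}. \tag{7}$$

The same holds for $(F,H')$ with $A^T$ in place of $\tilde B$. For fixed $x$, the vector $r=s(y-Ax)$ ranges over $\mathbb R^M$ as $y$ does. This gives (6).

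If $A^Tr=0$ and $Br=0$, then $Jr=r$, so $\tilde Br=0$. Conversely, let $A^Tr=0$ and $\tilde Br=0$, and put $z=J^{-1}r$. Then $Bz=0$ and $r=z+\sigma^2AA^Tz$. Applying $A^T$ gives $(I+\sigma^2A^TA)A^Tz=0$, so $A^Tz=0$. Hence $z=r$ and $Br=0$. ∎

The next lemma uses the planar construction that underlies scaled relative graphs [8].

**Lemma 2.** *If $(v,x)$ is admissible, then $Hv=x$ for some linear $H\in\mathcal H$.*

*Proof.* Choose $hI\in\mathcal H$. If $v=0$, then $x=0$ by (Q1) and $hI$ works. Otherwise take a plane containing $v$ and $x$. On this plane let $H$ be a scaled rotation sending $v$ to $x$, and on its orthogonal complement let $H=hI$. For $w=w_1+w_2$ in this decomposition,

$$\Gamma(w,Hw)=\frac{\|w_1\|^2}{\|v\|^2}\,\Gamma(v,x)+\Gamma(w_2,hw_2)\in\mathcal K. \qquad∎$$

**Lemma 3.** *Suppose $RA^T=\tilde B$, and suppose $(x-Rx,x)$ is admissible only for $x=0$. Then for every $H\in\mathcal H$, the map $\Phi_R$ is well defined and Lipschitz, and $H'=H\circ\Phi_R$ is an equivalent prior. If $(x+u,x)$ is an increment of $H'$, then $(x+Ru,x)$ is an increment of $H$.*

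*Proof.* By (Q1), the admissible pairs with $\|v\|=1$ form a compact set. By hypothesis, $v+(R-I)x$ does not vanish on it. So $\Psi=I+(R-I)H$ satisfies $\|\Psi(v)-\Psi(v')\|\ge c\|v-v'\|$ for some $c>0$.

Thus $\Psi$ is continuous and injective with closed range. Its range is also open, by invariance of domain. Hence $\Psi$ is a bijection with Lipschitz inverse.

By definition, $\Phi_R(x+u)$ is the unique $v$ with $v+(R-I)H(v)=R(x+u)$. If $H(v)=x$, this equation gives $v=x+Ru$. Conversely, if $H(x+Ru)=x$, then $v=x+Ru$ solves it. Therefore

$$H'(x+u)=x\iff H(x+Ru)=x\qquad(x,u\in\mathbb R^N).$$

Taking $u=A^Tr$ gives (6). Subtracting two instances gives the claim about increments. ∎

In Lemmas 4–7 we assume $\ker A^T\subseteq\ker B$, so that $T$ is defined.

**Lemma 4.** *The sets*

$$\mathcal W_2=\{\Gamma(u,Tu):u\in U\},\qquad \mathcal W_3=\{\Gamma(x,u,Tu):x\in\mathbb R^N,\ u\in U\}$$

*are convex cones.*

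*Proof.* For $\mathcal W_2$, apply Proposition 2 to $\langle u,Tu\rangle$ and $\|Tu\|^2$ on $U$, and take the cone over the resulting convex set.

It now suffices to show that $\mathcal W_3$ contains every positive semidefinite $3\times3$ matrix whose lower right block lies in $\mathcal W_2$. Since $N\ge3$, such a matrix equals some $\Gamma(z_1,z_2,z_3)$. There are $u\in U$ and an orthogonal $O$ with $Oz_2=u$ and $Oz_3=Tu$. Take $x=Oz_1$. ∎

The next lemma collects elementary cases of the classical extension theory of contractions and dissipative operators [14].

**Lemma 5.** *If a form $p$ satisfies $p(u,Tu)\ge0$ on $U$, then $T$ has a linear extension $R$ with $p(u,Ru)\ge0$ on $\mathbb R^N$.*

*Proof.* Write $p(u,z)=c_1\|u\|^2+c_2\langle u,z\rangle+c_3\|z\|^2$. If $c_2=c_3=0$, any extension works.

Suppose $c_3\ne0$. Then $p=c_3(\|z-tu\|^2-\rho\|u\|^2)$ for some real $t,\rho$. We extend $E=T-tI$ and put $R=tI+E$.

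- If $c_3<0$, then $\|Eu\|^2\le\rho\|u\|^2$ on $U$, so $\rho\ge0$. Set $E=0$ on $U^\perp$.
- If $c_3>0$ and $\rho\le0$, any extension works.
- If $c_3>0$ and $\rho>0$, then $\|Eu\|^2\ge\rho\|u\|^2$ on $U$, so $\dim EU=\dim U$. On $U^\perp$, let $E$ be $\sqrt\rho$ times an isometry onto $(EU)^\perp$.

Finally, suppose $c_3=0\ne c_2$. Then $p=c_2\langle u,z-tu\rangle$ for some $t$. Let $E=T-tI$ on $U$, with adjoint $E^*:\mathbb R^N\to U$. For $u\in U$ and $n\in U^\perp$, set $(R-tI)(u+n)=Eu-E^*n$. Then $\langle u+n,Eu-E^*n\rangle=\langle u,Eu\rangle$, so the sign is preserved. ∎

**Lemma 6.** *Suppose $\mathcal H'$ is defined by one inequality $q'\ge0$ and (5) holds. Then $T$ has a linear extension $R$ such that, for all $x,u\in\mathbb R^N$,*

$$(x+Ru,\,x)\text{ admissible for }\mathcal H\ \Longrightarrow\ (x+u,\,x)\text{ admissible for }\mathcal H'. \tag{8}$$

*Proof.* We first replace the inequalities defining $\mathcal H$ by a single one. The set

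$$\mathcal D=\big\{\big(\Gamma(x+Tu,x),\ q'(x+u,x)\big):x\in\mathbb R^N,\ u\in U\big\}$$

is a linear image of $\mathcal W_3$, so it is convex. By (5) it is disjoint from the convex set $\mathcal K\times(-\infty,0)$. Both sets are invariant under positive scaling. Separating them gives $(S,\lambda)\ne0$, with $S$ symmetric, such that

$$\lambda\,q'(x+u,x)\ge\langle S,\Gamma(x+Tu,x)\rangle\qquad(x\in\mathbb R^N,\ u\in U), \tag{9}$$

and $\lambda t\le\langle S,K\rangle$ for all $K\in\mathcal K$ and $t<0$. The latter gives $\lambda\ge0$ and $\langle S,K\rangle\ge0$ on $\mathcal K$.

Suppose $\lambda=0$. Since $B\ne0$, there is a nonzero $e$ in the range of $T$. Every pair $(ae,be)$ with $a,b\in\mathbb R$ has the form $(x+Tu,x)$, so (9) makes $S$ negative semidefinite. By (Q2), $\mathcal K$ contains the positive definite matrix

$$K_0=\sum_{i=1}^2\begin{pmatrix}1&h_i\\h_i&h_i^2\end{pmatrix},\qquad h_1\ne h_2 .$$

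Then $\langle S,K_0\rangle\ge0$ forces $S=0$, a contradiction. So we may take $\lambda=1$.

Next we eliminate $x$. Write

$$P(x,u,z):=q'(x+u,x)-\langle S,\Gamma(x+z,x)\rangle=b_0\|x\|^2+2\langle x,b_1u+b_2z\rangle+p_0(u,z),$$

where the $b_i$ are scalars and $p_0$ is a form. By (9), $P(x,u,Tu)\ge0$ for $u\in U$. Taking $u=0$ shows $b_0\ge0$. It suffices to extend $T$ so that $P(x,u,Ru)\ge0$ everywhere, because this implies (8).

If $b_0>0$, then

$$\min_xP(x,u,z)=p_0(u,z)-\|b_1u+b_2z\|^2/b_0 .$$

This form is nonnegative on the graph of $T$, and Lemma 5 provides $R$.

If $b_0=0$, then $P$ is affine in $x$, so $b_1u+b_2Tu=0$ and $p_0(u,Tu)\ge0$ on $U$. When $b_2=0$ we get $b_1=0$ and apply Lemma 5 to $p_0$. When $b_2\ne0$ we have $T=tI$ on $U$ with $t=-b_1/b_2$. Then $P(x,u,tu)=p_0(u,tu)$ is a nonnegative multiple of $\|u\|^2$, so $R=tI$ works. ∎

For shift invariant systems we use a block rotation modeled on Halmos' dilation [15].

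**Lemma 7.** *If $(A,B)$ is shift invariant, then $T$ has a linear extension $R$ with $\Gamma(u,Ru)\in\mathcal W_2$ for every $u\in\mathbb R^N$.*

*Proof.* The matrix $V=A^T(AA^T)^{-1/2}$ is an isometry onto $U$, and $TV=BJ^{-1}(AA^T)^{-1/2}$. Put

$$C=V^TTV,\qquad D=TV-VC,\qquad G=(D^TD)^{1/2}.$$

The range of $D$ is orthogonal to $U$, and $D^TD=(TV)^T(TV)-C^TC$. Hence $C$, $C^T$ and $G$ are circular convolutions, and they commute. Write $D=WG$, where $W$ is an isometry from $\operatorname{range}G$ onto $\operatorname{range}D$.

Each $u\in\mathbb R^N$ is uniquely $Vp_1+Wp_2+n$, with $p_2\in\operatorname{range}G$ and $n$ orthogonal to $U$ and to $\operatorname{range}D$. Define

$$Ru=V(Cp_1-Gp_2)+W(Gp_1+C^Tp_2)+n .$$

This is well defined because $C^T$ preserves $\operatorname{range}G$, and it extends $T$. The cross terms cancel in both $\langle u,Ru\rangle$ and $\|Ru\|^2$, and $\|C^Tp_2\|=\|Cp_2\|$. Therefore

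$$\Gamma(u,Ru)=\Gamma(Vp_1,TVp_1)+\Gamma(Vp_2,TVp_2)+\Gamma(n,n).$$

Since $B\mathbf 1=A^T\mathbf 1$, we have $J\mathbf 1=\mathbf 1$, so $T$ fixes the nonzero vector $A^T\mathbf 1$. Thus $\Gamma(n,n)\in\mathcal W_2$. The sum lies in $\mathcal W_2$ by Lemma 4. ∎

**Proof of Theorem 2.** The implication 3 ⇒ 1 is immediate.

*1 ⇒ 2.* If $H$ is linear, then (6) with $x=0$ and $r=0$ shows that every equivalent prior has $H'(0)=0$. Take $H=hI\in\mathcal H$ with $h\neq0$. For $r\in\ker A^T$, (6) with $x=0$ gives $h\tilde Br=0$. The kernel condition follows from Lemma 1.

Now let $(x+Tu,x)$ be admissible for $\mathcal H$. Lemma 2 gives a linear $H\in\mathcal H$ with $H(x+Tu)=x$. By (6), every equivalent prior for it satisfies

$$H'(0)=0,\qquad H'(x+u)=x. \tag{10}$$

If $H'\in\mathcal H'$, then $(x+u,x)$ is admissible for $\mathcal H'$.

*2 ⇒ 3.* We first obtain (8). In case (a) this is Lemma 6. In case (b), take $R$ from Lemma 7. Given $u\in\mathbb R^N$, there are $u'\in U$ and an orthogonal $O$ with $Ou=u'$ and $ORu=Tu'$. Admissibility is invariant under $O$, so (5) for $(Ox,u')$ gives (8) for $(x,u)$.

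Put $u=-x$ in (8). If $(x-Rx,x)$ is admissible for $\mathcal H$, then $(0,x)$ is admissible for $\mathcal H'$, so $x=0$ by (Q1). Hence Lemma 3 applies. Its last statement and (8) show that $H\circ\Phi_R\in\mathcal H'$. ∎

**Proof of Theorem 1.** Again 3 ⇒ 1 is immediate.

*1 ⇒ 2.* The derivations of the kernel condition and of (10) used no regularity of $H'$. If $u_0\in U$ and $(u_0-Tu_0,u_0)$ is admissible, then (10) with $x=u_0$ and $u=-u_0$ gives $u_0=H'(0)=0$.

*2 ⇒ 3.* Consider the compact set of $(x,u)\in\mathbb R^N\times U$ such that $\|x\|^2+\|u\|^2=1$ and $(x+Tu,x)$ is admissible. By condition 2, $x+u$ does not vanish on it. So for some $\ell>0$ we have $\|x\|\le\ell\|x+u\|$ on this set, and by homogeneity whenever $(x+Tu,x)$ is admissible. This is (5) for $\mathcal H'=\mathcal L_\ell$, and Theorem 2 applies. ∎

**Proof of Corollary 1.**

(a) A unit vector $u$ makes $(u-Tu,u)$ admissible exactly when $1\le\ell\|u-Tu\|$. So Theorem 1 gives the condition $\ell\varepsilon<1$.

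Extend $T$ by the identity on $U^\perp$. Then $\|R-I\|=\varepsilon$, and Lemma 3 applies. For $v=\Phi_R(w)$ we have $v-w=(R-I)(w-H(v))$. Taking increments gives

$$\|\Delta v-\Delta w\|\le\varepsilon\big((1+\ell)\|\Delta w\|+\ell\|\Delta v-\Delta w\|\big),$$

which is the stated bound.

(b) A unit vector $u$ makes $(u-Tu,u)$ admissible exactly when $1\le\ell(1-\langle u,Tu\rangle)$. This gives the first claim. For the second, substitute $r=(I-AB\Sigma)e$, which is an invertible change of variable. Then $\sigma^2\tilde Br=B\Sigma e$, and

$$4\sigma^2\langle A^Tr,\tilde Br\rangle=\|e\|^2-\|(I-2AB\Sigma)e\|^2 .$$

(c) Since $\kappa>0$, the map $T$ is injective and $\theta<\pi/2$ is attained. Condition (5) says that $\langle x,Tu\rangle\ge0$ implies $\|x\|\le\ell\|x+u\|$. For such nonzero $x$ and $u$ we have $\angle(x,u)\le\pi/2+\theta$. Hence in all cases

$$\|x+u\|^2\ge\|x\|^2-2\sin\theta\,\|x\|\|u\|+\|u\|^2\ge\cos^2\theta\,\|x\|^2 .$$

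If $\theta=0$, equality holds at $u=0$. Otherwise choose $u$ attaining $\theta$, and choose $x\perp Tu$ with $\angle(x,u)=\pi/2+\theta$ and $\|x\|\sin\theta=\|u\|$. Equality holds again. Now apply Theorem 2.

(d) Condition (5) says that $\langle x,u\rangle\ge0$ whenever $\langle x,Tu\rangle\ge m\|x\|^2$ and $\|Tu\|\le k\|x\|$. If $Tu=0$, then $x=0$. Otherwise these inequalities force $\angle(x,Tu)\le\arccos(m/k)$, and every direction in this cone occurs, with $\|x\|=\|Tu\|/k$. So (5) holds exactly when $\theta+\arccos(m/k)\le\pi/2$. Apply Theorem 2. ∎

**Proof of Theorem 3.** We begin in one dimension. The fine pixels lie at offsets $t_j=(2j+1-L)/(2L)$, $0\le j<L$, from a coarse sample. For $0\le t\le1/2$, Keys' weights on the samples $-1,0,1,2$ are

$$-\tfrac12t(1-t)^2,\qquad 1-\tfrac52t^2+\tfrac32t^3,\qquad \tfrac12t+2t^2-\tfrac32t^3,\qquad -\tfrac12t^2(1-t).$$

Negative offsets follow by reflection. Let $b_t(\omega)$ be the frequency response of these weights, and let $p=1-\cos\omega\in[0,2]$. Expanding gives

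$$\operatorname{Re}b_t=1-t^2p-t^2(1-|t|)p^2,\qquad \operatorname{Im}b_t=t\sin\omega\,\big(1+|t|(1-|t|)p\big).$$

For $|t|\le1/2$ it follows that

$$0\le h(t):=1-6t^2+4|t|^3\le\operatorname{Re}b_t\le1,\qquad |\operatorname{Im}b_t|\le\tfrac32|t| .$$

Let $a(\omega)$ and $g(\omega)$ be the averages of $b_t$ and $|b_t|^2$ over the offsets $t_j$. By symmetry $a$ is real. Since $h$ is concave on $[-\frac12,\frac12]$, its average over the midpoints $t_j$ is at least its integral, which is $5/8$. Hence $5/8\le a\le1$. The average of $t_j^2$ is less than $1/12$, so

$$g\le a+\tfrac3{16}\le1.3\,a .$$

In two dimensions write $a_i=a(\omega_i)$ and $g_i=g(\omega_i)$. The convolutions $AB$ and $B^TB$ have symbols $L^2a_1a_2$ and $L^2g_1g_2$. So $J$ is invertible, and $J^{-1}$ has symbol

$$d=\frac1{1+\sigma^2L^2(1-a_1a_2)}\in\Big[\frac1{1+\sigma^2L^2},\,1\Big].$$

Since $AA^T=L^2I$, the number $\varepsilon^2$ is the largest eigenvalue of $L^{-2}(\tilde B-A^T)^T(\tilde B-A^T)$. This matrix has symbol

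$$1-2da_1a_2+d^2g_1g_2\le1-(2-1.69)\,d\,a_1a_2\le1-0.31\cdot\tfrac{25}{64}\,d\le1-\tfrac d9 .$$

This proves the upper bound, and Corollary 1(a) applies with $\ell=1$.

On an even grid the frequency $(\pi,\pi)$ occurs, so $\varepsilon\ge1-\kappa\ge1-a(\pi)^2$. Here $a(\pi)$ is the average of the $h(t_j)$, which is $41/64$ for $L=4$ and $161/256$ for $L=8$. Both are less than $1/\sqrt2$. ∎

**Proof of Proposition 1.**

(a) Here $\Sigma$ is a positive scalar. For $H=I/2$, the solution $x=0$ requires $v_1=v_2=0$ in (3). So $0$ solves the clipped RAP problem exactly when $By\le0$ entrywise. This holds for $y=0$, and it fails for $y=-e_j$ when column $j$ of $B$ has a negative entry.

Suppose $0$ solves the clipped standard problem with a prior $H'$ for $y=0$. Because $A^T$ has nonnegative entries, the same $v_1,v_2$ make $0$ a solution for $y=-e_j$. So the solution sets differ for at least one of these two data vectors.

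(b) We use the familiar obstruction that proximal maps have symmetric Jacobians (see [16]). Equation (7) becomes $x=sZ\tilde B(y-Ax)$. Put $K=sAZ\tilde B$. The polynomial $\det(I+K)$ in $Z$ equals $1$ at $Z=0$. So for almost every $Z$ the solution is unique, and $Ax(y)=Yy$ with $Y=I-(I+K)^{-1}$.

Suppose $g$ exists. Then $Yy$ is a subgradient at $y$ of the finite convex function

$$\psi(y)=\sup_x\big(\langle y,Ax\rangle-\tfrac12\|Ax\|^2-g(x)\big).$$

The subgradient inequalities at $y$ and $y'$ give

$$0\le\psi(y')-\psi(y)-\langle Yy,y'-y\rangle\le\langle Y(y'-y),y'-y\rangle .$$

Hence $\nabla\psi(y)=Yy$. So $Y$ is symmetric, and therefore so is $K$.

The symmetric $Z$ for which $AZ\tilde B$ is symmetric form a subspace, and it remains to show that this subspace is proper. If it were not, $Z=zz^T$ would give $\tilde B^Tz=t(z)Az$ whenever $Az\neq0$. Considering $z+z'$ shows that $t(z)=t(z')$ when $Az$ and $Az'$ are independent. Since $\operatorname{rank}A\ge2$, the function $t$ is constant. Then $\tilde B=tA^T$, a contradiction.

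(c) Let $A^T$ be the inclusion of $U=\operatorname{span}(e_1,e_2,e_3)$ in $\mathbb R^4$, and let

$$Te_1=e_2,\qquad Te_2=e_4-e_1,\qquad Te_3=e_3 .$$

Then $\langle u,Tu\rangle\ge0$ and $\|u\|\le\|Tu\|\le\sqrt2\,\|u\|$. This $T$ arises from the backprojector $B=(1+\sigma^2)\tilde B(I+\sigma^2A\tilde B)^{-1}$, where $\tilde B=TA^T$.

For $0<\delta<1$, define $\mathcal H_\delta$ by declaring $(x+z,x)$ admissible when $\|x-z\|\le\delta\|z\|$. For $0<\eta<1/2$, define $\mathcal H'_\eta$ by declaring $(x+z,x)$ admissible when

$$\langle x,z\rangle\ge-\eta\|x\|^2,\qquad \|z\|\le(1+\eta)\|x\|,\qquad \|x\|\le2\|z\| .$$

Both classes satisfy (Q1) with $\ell_0=2$, and both contain $hI$ for $h$ near $1/2$. The last three inequalities are strict at $(x,z)=(Tu,u)$ for $u\ne0$. By compactness, for each $\eta$ there is $\delta$ such that (5) holds for $\mathcal H_\delta$ and $\mathcal H'_\eta$.

Suppose that $I/2$ had an equivalent prior $H'_\eta\in\mathcal H'_\eta$ for every $\eta$. By (6), $H'_\eta(Tu+u)=Tu$ for all $u\in U$. The vectors $H'_\eta(e_4)$ are bounded. Let $x$ be a limit point of them as $\eta\to0$, and put $z=e_4-x$. Passing to the limit in the increment inequalities gives $\|x\|\le2\|z\|$ and

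$$\langle x-Tu,\,z-u\rangle\ge0,\qquad \|z-u\|\le\|x-Tu\|\qquad(u\in U).$$

The first inequality with $u=\lambda e_2$, for all real $\lambda$, forces $x_2+z_4-z_1=0$. The second with $u=\lambda e_1$ forces $z_1=x_2$. Hence $z_4=0$. The first inequality with $u=0$ now gives $0\le\langle e_4-z,z\rangle=-\|z\|^2$. So $z=0$ and $x=e_4$, which contradicts $\|x\|\le2\|z\|$.

Thus for some $\eta$ and $\delta$, condition 2 of Theorem 2 holds while condition 1 fails. ∎
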